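\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\code}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LRC}[4]{\mathcal{LRC}(#1,#2,#3,#4)}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\dt}[2]{\mathrm{d}_{\mathrm{H}}(#1,#2)}

\begin{document}

\title{List Decoding of Locally Repairable Codes:\\ A Short Proof by Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the list decoding theorem of Holzbaur and
Wachter-Zeh. It concerns locally repairable codes (LRCs) of distance~$d$
with $\mu$ disjoint repair sets of equal size and local distance~$\rho$. If
$\mu\rho>d$, such a code is list decodable up to $d/\rho$ times the local
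Johnson radius, with a list size that is polynomial in the length for
fixed~$\mu$. Earlier proofs find this radius by a monotonicity argument and
the solution of a quadratic. We replace both by multiplying the local
parameters by~$d/\rho$. The radius and the list size bound are obtained in
full, and the Johnson bound is proved along the way. A change in one
inequality gives the alphabet-dependent version, wherever its radii are
defined.
\end{abstract}

\section{Introduction}

A distributed storage system should be able to replace a lost server by
contacting only a few others. Locally repairable codes (LRCs) make this
possible by dividing the positions into repair sets, each of which carries a
code with a distance of its own. The price in global distance was bounded
in~\cite{Gopalan2012,Kamath2013}, and Tamo and Barg~\cite{Tamo2014} met the
bound with subcodes of Reed--Solomon (RS) codes.

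Locality also helps against errors. For an arbitrary code, lists of
polynomial size are guaranteed below the Johnson radius~\cite{Johnson1962},
and for RS codes they can be computed efficiently~\cite{Guruswami1999}. What
happens beyond this radius depends on the code. RS codes of constant rate
over large enough prime fields can be decoded up to
capacity~\cite{Brakensiek2026}, whereas some RS codes over extension fields
have superpolynomial lists just past the Johnson
radius~\cite{Alrabiah2026}. Holzbaur and
Wachter-Zeh~\cite[Thm.~1]{Holzbaur2018} showed that locality alone suffices
to pass it, provided that the repair sets have equal size, their number is
fixed, and their distances add up to more than the global distance. With
Puchinger, they extended the result to the $q$-ary Johnson
radius~\cite[Thm.~4]{Holzbaur2021}.

These are the two proofs known to us. Both decode some repair sets locally,
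shorten the code there, and spend most of their length on the Johnson radius
of the shortened code. In this paper, we show that this radius needs no
computation. The shortened code is at most $d/\rho$ times as long as a local
code, its distance bound is $d/\rho$ times as large, and the Johnson radius
scales with length and distance. What remains is the counting argument
of~\cite{Holzbaur2018}, which we keep, and the classical Johnson bound, whose
proof we include. No result from the literature is assumed.

\section{Preliminaries}

\subsection{Notations and Definitions}

A code of length~$N$ is a subset of~$\F_q^N$, not necessarily linear. It has
distance at least~$D$ if any two distinct codewords satisfy
$\dt{x}{y}\geq D$, where $\mathrm{d}_{\mathrm{H}}$ is the Hamming distance.
The restrictions of a word~$w$ and a code~$\code$ to a set~$H$ of positions
are written $w_H$ and~$\code_H$. To \emph{shorten} a code on~$H$ is to keep
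the codewords that take prescribed values on~$H$ and then delete these
positions. The distances between the retained codewords do not change.

As in~\cite{Holzbaur2018}, a decoding radius~$\tau$ stands for at most
$\ceil{\tau-1}$ errors. Thus a code is \emph{$(\tau,\ell)$-list decodable} if
every word is at distance less than~$\tau$ from at most $\ell$ codewords. We
write $\ell_{(N,D,\tau)}$ for the least~$\ell$ that works for all codes of
length~$N$ and distance at least~$D$.

\subsection{Locally Repairable Codes}

\begin{definition}[LRC]
An $\LRC{n}{k}{r}{\rho}$ is a code~$\code$ of length~$n$ and
dimension~$k\geq1$ whose positions are partitioned into \emph{repair sets}
$H_1,\dots,H_\mu$ of a common size~$n_l$, with $\rho\leq n_l\leq r+\rho-1$,
such that each \emph{local code}~$\code_{H_j}$ has distance at least~$\rho$.
\end{definition}

Throughout, $d$ is the minimum distance of~$\code$ and $\mu=n/n_l$. The
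parameters $k$ and~$r$ play no further role.

\section{List Decoding of LRCs}

\subsection{The Decoding Radius}

For real numbers $\nu\geq D>0$, the Johnson radius is
\begin{equation}\label{eq:johnson}
J(\nu,D)=\nu-\sqrt{\nu(\nu-D)} .
\end{equation}
It is homogeneous: for every $\lambda>0$,
\begin{equation}\label{eq:scaling}
J(\lambda\nu,\lambda D)=\lambda\,J(\nu,D).
\end{equation}

We first prove the Johnson bound by the usual double count of pairwise
distances~\cite{Johnson1962,Bassalygo1965}. That argument needs only an upper
bound~$\nu$ on the length, and $\nu$ need not be an integer.

\begin{lemma}[Johnson Bound]\label{lem:johnson}
Let $a,b,D$ be positive integers with $\nu=a/b\geq D$. For every length
$N\leq\nu$,
\[
\ell_{(N,D,J(\nu,D))}\leq aD .
\]
\end{lemma}

\begin{IEEEproof}
The function $f(z)=2z-z^2/\nu$ is strictly increasing on $[0,\nu]$ and takes
the value~$D$ at $z=J(\nu,D)$. Let $t$ be the largest integer below
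$J(\nu,D)$. Then $f(t)<D$, and since $af(t)$ is an integer,
$f(t)\leq D-1/a$.

Take $L\geq1$ codewords within distance~$t$ of a word~$w$. Let $p_i$ be the
fraction of them that differ from~$w$ in position~$i$, so that
$e=\sum_i p_i\leq t$. Draw two of them, $x$ and~$y$, independently and
uniformly. They are distinct with probability $1-1/L$, and they agree in
position~$i$ with probability at least $(1-p_i)^2$. Hence
\begin{equation}\label{eq:count}
D-\frac{D}{L}\leq\mathbb{E}\,\dt{x}{y}
\leq\sum_{i=1}^{N}(2p_i-p_i^2)\leq f(e),
\end{equation}
where the last step is the Cauchy--Schwarz inequality
$e^2\leq N\sum_i p_i^2\leq\nu\sum_i p_i^2$. As $f(e)\leq f(t)\leq D-1/a$, we
get $L\leq aD$.
\end{IEEEproof}

We can now prove the theorem of Holzbaur and Wachter-Zeh, with explicit
bounds on its factors.

\begin{theorem}[List Decoding of LRCs~\cite{Holzbaur2018}]\label{thm:main}
Let $\code$ be an $\LRC{n}{k}{r}{\rho}$ of distance~$d$. Put
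$\tau_l=J(n_l,\rho)$, $\sigma=\max\{0,\mu-d/\rho\}$, $s=\ceil{\sigma}$, and
\begin{equation}\label{eq:radius}
\tau_g=\begin{cases}
\frac{d}{\rho}\,\tau_l, & \text{if }\sigma>0,\\
J(n,d), & \text{if }\sigma=0.
\end{cases}
\end{equation}
Then $\code$ is $(\tau_g,\ell_g)$-list decodable with
\begin{equation}\label{eq:list}
\ell_g\leq\binom{\mu}{s}\,\ell_{(n_l,\rho,\tau_l)}^{\,s}\,
\ell_{(n-sn_l,d,\tau_g)},
\end{equation}
where
\begin{equation}\label{eq:factors}
\ell_{(n_l,\rho,\tau_l)}\leq n_l\rho,\qquad
\ell_{(n-sn_l,d,\tau_g)}\leq nd^2 .
\end{equation}
In particular $\ell_g\leq n^{2s+3}$, which is polynomial in~$n$ for
fixed~$\mu$.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:johnson} with $\nu=n_l$ gives the first bound
in~\eqref{eq:factors}, and with $\nu=n$ it settles the case $\sigma=0$. So
let $\sigma>0$ and $\lambda=d/\rho$. By~\eqref{eq:scaling} and
$s\geq\mu-\lambda$,
\begin{equation}\label{eq:key}
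\tau_g=\lambda J(n_l,\rho)=J(\lambda n_l,d),\qquad
n-sn_l\leq\lambda n_l .
\end{equation}
Thus Lemma~\ref{lem:johnson} with $\nu=dn_l/\rho$ gives the second bound
in~\eqref{eq:factors}.

Fix a word~$w$. A codeword~$c$ with $\dt{c}{w}<\lambda\tau_l$ has $\tau_l$ or
more errors in at most $\lambda$ repair sets. It therefore has fewer than
$\tau_l$ errors in at least $\ceil{\mu-\lambda}=s$ repair sets. Now $c$ is
specified by $s$ such sets, its local codewords on them, and its remaining
part. The last is a word of the corresponding shortened code at distance less
than~$\tau_g$ from the remaining part of~$w$. The numbers of choices are
bounded by the three factors in~\eqref{eq:list}.
\end{IEEEproof}

If $\sigma>0$, then $\lambda n_l<n$. Writing
$J(\nu,d)=d/(1+\sqrt{1-d/\nu})$, we see from~\eqref{eq:key} that $\tau_g$ is
then strictly larger than the Johnson radius $J(n,d)$ of~$\code$.

\begin{example}
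The $\LRC{63}{16}{8}{14}$ considered in~\cite{Holzbaur2018} has $n_l=21$,
$\mu=3$ and $d=35$, so $\lambda=5/2$ and $s=1$. Multiplying the local length,
distance and radius $(21,\,14,\,8.87\ldots)$ by~$5/2$ gives
$(52.5,\,35,\,22.18\ldots)$. Shortening on one repair set leaves
$42\leq52.5$ positions. Hence $22$ errors can be list decoded, while the
radius $J(63,35)=21$ allows~$20$.
\end{example}

\subsection{Relation to the Earlier Statements and Proofs}

Theorem~\ref{thm:main} differs from~\cite[Thm.~1]{Holzbaur2018} in three
conventions, none of which weakens it.

First, $\sigma$ is defined there as $\max\{0,\mu-\tau_g/\tau_l\}$, jointly
with~$\tau_g$. This is the same number. For $\mu>d/\rho$ this is immediate
from~\eqref{eq:radius}. For $\mu\leq d/\rho$ we have
$J(n,d)\geq J(n,\mu\rho)=\mu\tau_l$, so both expressions vanish.

Second, the list size bound is printed there with $\sigma$ in place of~$s$,
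although $\sigma$ need not be an integer. We round up, as the authors do
in~\cite[Thm.~4]{Holzbaur2021}. Our count also proves~\eqref{eq:list} with
any smaller nonnegative integer in place of~$s$, so rounding down is covered
too. It is~\eqref{eq:factors} that uses $s\geq\sigma$.

Third, the count involves only the local codes and shortenings of~$\code$.
If $\code$ is linear, these are linear codes or cosets of linear codes, so
the list sizes in~\eqref{eq:list} may be taken over linear codes only.

The pigeonhole step and the count in our proof are those
of~\cite{Holzbaur2018}. The saving lies in~\eqref{eq:key}.
In~\cite{Holzbaur2018}, the Johnson condition for the shortened code is
expanded and shown to be monotone in~$\sigma$ for $\tau_g\geq d/2$. Then
$\sigma$ is eliminated, the roots of the resulting quadratic in~$\tau_g$ are
found, and the formula for~$\tau_l$ is substituted into one of them.
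In~\cite{Holzbaur2021}, a separate lemma shows that the Johnson radius
decreases with the length. The implicit equation
$\tau_g=J(\tau_g n_l/\tau_l,d)$, or rather its $q$-ary form, is then squared
and solved, and $\tau_l$ is substituted again. A shortened code that is too
short to have a Johnson radius is treated as a separate case.

Here the monotonicity argument and the separate case both reduce to
$N\leq\nu$ in~\eqref{eq:count}, and no equation is solved. The
homogeneity~\eqref{eq:scaling} is of course well known, and it underlies the
asymptotic analysis in~\cite[Sec.~III-D]{Holzbaur2018}. Our contribution is
to use it to prove the theorem.

\section{The Alphabet-Dependent Radius}

Let $\theta=1-1/q$. For $D\leq\theta\nu$, the $q$-ary Johnson radius is
$J_q(\nu,D)=J(\theta\nu,D)$. It satisfies~\eqref{eq:scaling} as well, so the
same proof yields the stronger result of Holzbaur, Puchinger and Wachter-Zeh.

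\begin{theorem}[$q$-ary Radius~\cite{Holzbaur2021}]
Suppose that $\rho\leq\theta n_l$ and, if $\sigma=0$, that $d\leq\theta n$,
so that the $q$-ary radii are defined. Then Theorem~\ref{thm:main} holds with
$J_q$ in place of~$J$, with both bounds in~\eqref{eq:factors} multiplied
by~$q-1$, and with $\ell_g\leq(q-1)^{s+1}n^{2s+3}$.
\end{theorem}

\begin{IEEEproof}
In the proof of Lemma~\ref{lem:johnson}, the fraction~$p_i$ is divided among
$q-1$ symbols. By the Cauchy--Schwarz inequality, $x$ and~$y$ therefore agree
in position~$i$ with probability at least $(1-p_i)^2+p_i^2/(q-1)$. The sum
in~\eqref{eq:count} improves to
\[
\sum_{i=1}^{N}\Bigl(2p_i-\frac{p_i^2}{\theta}\Bigr)
\leq 2e-\frac{e^2}{\theta\nu}.
\]
The rest of that proof applies with $\theta\nu=(q-1)a/(qb)$ in place
of~$\nu$. It gives $\ell_{(N,D,J_q(\nu,D))}\leq(q-1)aD$ whenever $N\leq\nu$
and $D\leq\theta\nu$. The proof of Theorem~\ref{thm:main} now goes through
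unchanged, since $\rho\leq\theta n_l$ implies $d\leq\theta\lambda n_l$.
\end{IEEEproof}

\end{document}
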